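# Full large deviation principles for functionals of Viterbi paths: sufficient conditions and a counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ghosh, Kleiman and Roitershtein found the exponential decay rate of the tails of additive functionals of a hidden Markov chain and its Viterbi path. Their theorem requires the barrier assumption of Lember and Koloydenko and covers only a neighborhood of the mean. We consider stationary, irreducible, aperiodic finite-state models with mutually absolutely continuous emission laws and lexicographic tie-breaking. We give conditions under which the joint empirical distribution of the hidden and decoded states obeys a large deviation principle on its whole range. Under the barrier assumption, it suffices that all holding probabilities be at least 1/2. Without that assumption, the principle holds for almost every transition matrix if the emission densities are distinct and real analytic on a connected open set, for instance Gaussian. It holds for every transition matrix if, in addition, no density is proportional to a weighted geometric mean of the others. We also construct an eight-state model that satisfies the barrier assumption and has no large deviation principle. Thus the earlier theorem cannot be made global under its own hypotheses.

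**Index Terms**—hidden Markov models, Viterbi path, large deviation principle, barriers, coupling.

## I. INTRODUCTION AND STATEMENT OF RESULTS

Consider a stationary Markov chain $X=(X_t)_{t\ge1}$ on $\mathcal D=\{1,\dots,d\}$, $d\ge2$, with an irreducible aperiodic transition matrix $p=(p_{ij})$ and invariant law $\pi$. Given $X$, the observations $Y_t\in\mathcal Y$ are independent and $Y_t$ has law $P_{X_t}$, where $P_i(dy)=f_i(y)\nu(dy)$ and $\nu$ is $\sigma$-finite. **We assume throughout that the densities $f_i$ are strictly positive.** Put $\ell_i=\log(f_i/f_d)$ and $\ell=(\ell_1,\dots,\ell_d)$.

For a *word* $y\in\mathcal Y^n$, the *weight* of a path $v\in\mathcal D^n$ is
$$W(v;y)=\log\pi_{v_1}+\sum_{t=2}^n\log p_{v_{t-1}v_t}+\sum_{t=1}^n\ell_{v_t}(y_t).$$
Its maximizers are the maximum *a posteriori* (MAP) paths, and the lexicographically first of them is the *Viterbi path*. Let $U^{(n)}$ be the Viterbi path of $Y_{1:n}=(Y_1,\dots,Y_n)$. For $\xi:\mathcal D^2\to\mathbb R$ set
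$$L_n=\frac1n\sum_{t=1}^n\delta_{(X_t,U_t^{(n)})},\qquad \widehat S_n=\sum_{t=1}^n\xi(X_t,U_t^{(n)})=n\langle\xi,L_n\rangle .$$
Thus $L_n$ is the confusion matrix of the decoder. For $\xi(i,j)=\mathbf 1_{\{i\neq j\}}$, the sum $\widehat S_n$ is the number of decoding errors.

The asymptotic theory of $U^{(n)}$ was started by Caliebe and Rösler [4], [5]. It rests on *barriers*, which are words that force the Viterbi path through a prescribed state. Lember and Koloydenko [11] constructed barriers under a cluster condition, which is automatic for positive densities, together with the following one.

**Condition LK.** Let $H_k=\max_jp_{jk}$. For every $k\in\mathcal D$,
$$\nu\big(y:\ H_kf_k(y)>\max_{i\ne k}H_if_i(y)\big)>0 .$$

Barriers lead to a regenerative limiting path and to a law of large numbers $\widehat S_n/n\to\mu$. See [10] for related limits and [12], [13] for pairwise Markov models. Under the hypotheses of [11], Ghosh, Kleiman and Roitershtein [7, Theorem 1] proved that, apart from a degenerate case,
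$$\lim_{n\to\infty}\tfrac1n\log P(\widehat S_n\ge nx)=-I_\xi(x)\quad(x>\mu),\qquad \lim_{n\to\infty}\tfrac1n\log P(\widehat S_n\le nx)=-I_\xi(x)\quad(x<\mu)\tag{1}$$
for $x$ in an unspecified neighborhood of $\mu$, where $I_\xi$ is convex and vanishes only at $\mu$. (Their sum omits the last term, which is immaterial here.) To our knowledge, this has remained the strongest large deviation result for $\widehat S_n$.

Our first theorem covers the whole range of deviations and all functionals jointly. Its hypothesis, Assumption 5, is stated below.

**Theorem 1.** *Under Assumption 5, the following statements hold.*

*(i) The limit $\Lambda(g)=\lim_n\frac1n\log E e^{n\langle g,L_n\rangle}$ exists for every $g\in\mathbb R^{\mathcal D^2}$. The function $I(\rho)=\sup_g\{\langle g,\rho\rangle-\Lambda(g)\}$ has exactly one zero $\bar\rho$, and $L_n\to\bar\rho$ almost surely.*

*(ii) $L_n$ satisfies the large deviation principle (LDP) with rate function $I$. That is, for every Borel set $B\subset\mathbb R^{\mathcal D^2}$,*
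$$-\inf_{B^\circ}I\le\liminf_n\tfrac1n\log P(L_n\in B)\le\limsup_n\tfrac1n\log P(L_n\in B)\le-\inf_{\bar B}I .$$

*(iii) For every $\xi$, the sequence $\widehat S_n/n$ satisfies the LDP with rate function $I_\xi(x)=\sup_{\alpha\in\mathbb R}\{\alpha x-\Lambda(\alpha\xi)\}$, whose only zero is $\mu=\langle\xi,\bar\rho\rangle$. The limits (1) hold for every $x\neq\mu$, except possibly the two endpoints of the interval $\{I_\xi<\infty\}$.*

For smooth emission laws (Definition 4), a generic transition matrix needs no further hypothesis. Let $\mathcal E\subset\mathcal D^2$ be the edge set of a strongly connected aperiodic graph. Let $\mathcal P_{\mathcal E}$ be the set of stochastic matrices that are positive exactly on $\mathcal E$. It is a product of open simplices, and we equip it with Lebesgue measure.

**Theorem 2.** *Fix smooth emission laws and a set $\mathcal E$ as above. Then conclusions (i)–(iii) of Theorem 1 hold for almost every $p\in\mathcal P_{\mathcal E}$.*

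The third theorem shows that Condition LK alone does not give a global result.

**Theorem 3.** *There is a model with eight states, nine letters and positive emission probabilities that satisfies Condition LK and has the following property. If $|\xi(i,j)-\mathbf 1_{\{j=1\}}|\le1/8$ for all $i,j$, then for every $x\in(5/8,7/8)$ and every tie-breaking rule,*
$$-\infty=\liminf_n\tfrac1n\log P(\widehat S_n\ge nx)<\limsup_n\tfrac1n\log P(\widehat S_n\ge nx).$$
*In particular, $\widehat S_n/n$ satisfies no LDP at speed $n$.*

Global LDPs are available for rewards accumulated over completed renewal cycles [14]. They do not settle our problem. Far from the mean, the last incomplete cycle can have length of order $n$, and the path decoded there can be of a kind that never occurs in a completed cycle. Theorem 3 exploits exactly this. We therefore do not use regeneration. We show instead that the observations can be modified, at an arbitrarily small exponential cost, so that the decoded path becomes insensitive to its surroundings.

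Several ingredients have precedents. Concatenating blocks to obtain a lower bound is the method of Ruelle, Lanford, and Bahadur and Zabell [1]. Repeating letters supplied by Condition LK, as in Lemma 9, comes from [11]. Resampling in favor of a given path is in the spirit of van den Berg and Kesten [3]. Discarding countably many values of a shift parameter is familiar from first-passage percolation [2], [8]. Competing paths that test arithmetic properties of a word are used in the theory of tropical automata [9].

We now state the hypotheses.

**Definition 4.** The emission laws are *smooth* if they are pairwise distinct and, for some $n_0$, the sum of $n_0$ independent copies of $\ell(Y_1)$ has a Lebesgue density on some affine subspace of $\mathbb R^d$.

Pairwise distinct, positive, real analytic Lebesgue densities on a connected open subset of $\mathbb R^q$ are smooth. Indeed, let $V$ be the span of the ranges of the derivatives $D\ell(y)$, and let $n_0=\dim V$. By connectedness, the analytic map $(y_1,\dots,y_{n_0})\mapsto\sum_j\ell(y_j)$ takes values in a translate of $V$. It has rank $\dim V$ at some point, hence almost everywhere, so preimages of null sets are null.

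**Assumption 5.** At least one of the following holds.

(a) Condition LK is satisfied, and $p_{jk}\le p_{kk}$ and $\tilde p_{jk}\le p_{kk}$ for all $j,k$. Here $\tilde p_{jk}=\pi_kp_{kj}/\pi_j$ is the time-reversed matrix.

(b) For every $k$ and $\nu$-almost every $y$,
$$\nu\big(y':\ f_k(y')/f_i(y')>f_k(y)/f_i(y)\text{ for all }i\ne k\big)>0 .$$

(c) The emission laws are smooth, and no $f_k$ is a.e. proportional to $\prod_{i\ne k}f_i^{\lambda_i}$ for a probability vector $(\lambda_i)_{i\neq k}$.

The inequalities in (a) hold whenever $p_{kk}\ge1/2$ for all $k$. This case allows any observation space, including a finite alphabet.

Cases (b) and (c) put no further restriction on $p$. Case (b) contains condition (14) of [7], which says that $\nu(f_k>a\max_{i\ne k}f_i)>0$ for all $k$ and all $a>0$. Case (c) contains every smooth two-state model and every family of distinct translates of a Cauchy density.

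Theorem 2 covers every family of distinct nondegenerate Gaussian laws, in any dimension. Here it goes beyond [7] even near the mean. For three Gaussians with means $1,2,3$ and variance $\sigma^2$ we have $f_2^2=e^{1/\sigma^2}f_1f_3$. Hence Condition LK fails on the nonempty open set of matrices with $e^{1/\sigma^2}H_2^2<H_1H_3$. (In particular, this family does not satisfy condition (14) of [7], contrary to a remark made there.)

Unlike [7], we do not treat emission laws with different supports. We also do not know whether the exceptional set in Theorem 2 can be nonempty.

## II. PROOF OF THEOREMS 1 AND 2

A path is *admissible* if its weight is finite. An admissible path is a *geodesic* of $y$ if it is the lexicographically first maximizer of $W(\cdot\,;y)$ among the paths with the same first and last states. A word has at most $d^2$ geodesics, and the Viterbi path is one of them.

The restriction of a geodesic to an interval is a geodesic of the corresponding subword. Otherwise, replacing that piece would give a heavier path, or an equally heavy and earlier one. Consequently,
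$$\text{two geodesics of one word that agree at two times agree between those times.}\tag{2}$$

The *deficit* of a path is $\Delta(v;y)=\max_wW(w;y)-W(v;y)$. We write $\operatorname{dist}$ for Hamming distance, $|\cdot|_1$ for the $\ell^1$ norm and $\|\cdot\|$ for the maximum norm. Changing the decoded path at $j$ positions changes $nL_n$ by at most $2j$ in $|\cdot|_1$.

**Definition 6.** Let $K\in\mathbb N$. A word of length $n$ is *$K$-stable* if each of its geodesics with deficit at most $K$ is within distance $n/K$ of its Viterbi path.

Put
$$Z_n(g)=Ee^{n\langle g,L_n\rangle},\qquad Z_{n,K}(g)=E\big[e^{n\langle g,L_n\rangle};\ Y_{1:n}\text{ is }K\text{-stable}\big].$$
Define $\Lambda(g)$ and $\Lambda_K(g)$ as the upper limits of $\frac1n\log Z_n(g)$ and $\frac1n\log Z_{n,K}(g)$. We write $\Lambda(g;p)$, and so on, when the matrix varies. Since $|\langle g,L_n\rangle|\le\|g\|$, every event $F$ satisfies
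$$E\big[e^{n\langle g,L_n\rangle};F\big]\le e^{2\|g\|n}P(F)\,Z_n(g).\tag{3}$$

**Condition S.** $\Lambda_K(g)=\Lambda(g)$ for all $K\in\mathbb N$ and all $g$.

It suffices to check Condition S for rational $g$, because replacing $g$ by $g'$ changes $Z_n$ and $Z_{n,K}$ by a factor of at most $e^{n\|g-g'\|}$. We first show that Condition S implies the LDP, and then verify it.

Fix $r$ such that all entries of $p^r$ are positive. Call a letter $y$ *tame* if $\|\ell(y)\|\le b$, where $b$ is fixed so large that $\tau:=\min_jP_j(\text{tame})>0$.

**Lemma 7.** *There is a constant $K_0$ with the following property. Suppose that a word $y$ occurs in a longer word with $r$ tame letters immediately on each side. Then every geodesic of the longer word restricts to a geodesic of $y$ with deficit at most $K_0$.*

*Proof:* By restriction, we may assume that the longer word $y'$ consists of $y$ and the two flanks. Write $v^\circ$ for the middle part of a path $v$. For admissible $v$ we have $|W(v;y')-W(v^\circ;y)|\le C$, where $C$ depends only on $p$, $r$ and $b$.

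Let $v$ be a geodesic of $y'$. Since $p^r>0$, the Viterbi path of $y$ extends to an admissible path $w$ with the same endpoints as $v$. The inequality $W(v;y')\ge W(w;y')$ gives $\Delta(v^\circ;y)\le2C$. ■

**Proposition 8.** *Condition S implies conclusions (i)–(iii) of Theorem 1.*

*Proof:* The vectors $L_n$ lie in a compact simplex. The upper bound in (ii) is therefore the general Chebyshev bound for compact sets, which needs only the upper limit $\Lambda$ [6, Theorem 4.5.3].

*Lower bound.* Fix $K\ge K_0$. Let $\mathcal T$ be the set of pairs $(\rho,h)$ such that, for some $m\ge K$,
$$P(Y_{1:m}\text{ is }K\text{-stable},\ L_m=\rho)\ge e^{-mh}.\tag{4}$$
Since $L_m$ takes at most $(m+1)^{d^2}$ values,
$$\sup_{(\rho,h)\in\mathcal T}\{\langle g,\rho\rangle-h\}\ge\Lambda_K(g)=\Lambda(g).$$
On $\mathcal T$ we have $h\ge0$, and $\mathcal T$ is closed under increasing $h$. Its closed convex hull is thus the epigraph of a proper, lower semicontinuous convex function $\varphi$ whose convex conjugate is at least $\Lambda$. By Fenchel–Moreau duality, $\varphi\le I$.

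Let $I(\rho)<\infty$. We can then choose finitely many $(\rho_j,h_j)\in\mathcal T$, with lengths $m_j\ge K$ in (4), and convex weights $\lambda_j$ such that
$$\Big|\sum_j\lambda_j\rho_j-\rho\Big|_1\le\frac1K,\qquad \sum_j\lambda_jh_j\le I(\rho)+\frac1K .$$
For large $n$, lay out in $\{1,\dots,n\}$ exactly $M_j=\lfloor\lambda_j(n-r)/(m_j+r)\rfloor$ blocks of length $m_j$ for each $j$, each preceded by $r$ spare positions. At least $r$ and at most $O(1)$ positions remain at the end. Let $A_n$ be the event that all letters outside the blocks are tame and that each block of kind $j$, decoded on its own, is $K$-stable with confusion matrix $\rho_j$.

Put $c_0=\tau^r\min_{k,i}(p^{r+1})_{ki}>0$. Given the past, the probability that the next $r$ letters are tame and that the following hidden state is $i$ is at least $c_0\pi_i$. The Markov property gives
$$P(A_n)\ge\tau^{O(1)}\prod_j\big(c_0e^{-m_jh_j}\big)^{M_j},$$
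so that
$$\liminf_n\tfrac1n\log P(A_n)\ge-I(\rho)-\frac{1+|\log c_0|}{K}.$$
On $A_n$, Lemma 7 shows that on each block of kind $j$, the path $U^{(n)}$ is within distance $m_j/K$ of the block's own Viterbi path. At most $rn/K+O(1)$ positions lie outside the blocks. Hence $|L_n-\rho|_1\le(2r+3)/K+o(1)$ on $A_n$. Letting $K\to\infty$ proves the lower bound in (ii). Varadhan's lemma [6, Theorem 4.3.1] now shows that $\Lambda(g)$ is a limit.

*The zero of $I$.* Take $K>\max(K_0,d^2)$. Since $\Lambda_K(0)=0$, the $K$-stable words of some length $m$ have positive probability. The geodesics of such a word with deficit at most $K$ differ from its Viterbi path at no more than $d^2m/K<m$ positions in total. They therefore all agree at some position.

Let $\mathcal B$ be the set of these words, extended by $r$ tame letters on each side. It has positive probability. By Lemma 7 and (2), all geodesics of any word agree between the first and last occurrences of $\mathcal B$ in it. Let $R(y)$ be the number of positions at which the geodesics of $y$ do not all agree. Since $Y$ is stationary and ergodic, $\mathcal B$ occurs among both the first and the last $\sqrt N$ letters of $Y_{1:N}$ with probability tending to one. Hence
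$$\varepsilon_N:=\big(2ER(Y_{1:N})+1\big)/N\to0 .$$

Fix $N\ge r$ and cut $Y_{1:MN}$ into $M$ blocks of length $N$. Let $L^j$ and $R^j$ be the confusion matrix and the value of $R$ for block $j$ taken on its own. Then
$$\Big|L_{MN}-\frac1M\sum_jL^j\Big|_1\le\frac2{MN}\sum_jR^j .$$
The triples $(X_{jN},L^j,R^j)$ form a stationary finite Markov chain, which is irreducible on the values of positive probability. Its averages concentrate exponentially around their means [6, Section 3.1]. So $P(|L_{MN}-EL_N|_1>\varepsilon_N)$ decays exponentially in $M$.

By the lower bound in (ii), every zero of $I$ is within $\varepsilon_N$ of $EL_N$. Since $\varepsilon_N\to0$, there is at most one zero. The upper bound, applied to the whole simplex, shows that there is one. The Borel–Cantelli lemma then gives almost sure convergence.

*Part (iii).* By the contraction principle, $\widehat S_n/n$ satisfies the LDP with rate function $\inf\{I(\rho):\langle\xi,\rho\rangle=x\}$. This function is convex and lower semicontinuous, and it vanishes only at $\mu$. Its conjugate is $\Lambda(\alpha\xi)$ by Varadhan's lemma, so it equals $I_\xi$. It is monotone on each side of $\mu$ and continuous in the interior of $\{I_\xi<\infty\}$, which gives (1). ■

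**Lemma 9.** *Assumption 5(a) implies Condition S.*

*Proof:* Here $H_k=p_{kk}>0$. Put $a_k(y)=\log p_{kk}+\ell_k(y)$. By Condition LK there is $\eta>0$ such that the sets
$$\mathcal A_k=\{y:\ a_k(y)\ge a_i(y)+\eta\text{ for all }i\ne k\}$$
satisfy $c_1:=\min_{j,k}P_j(\mathcal A_k)>0$. Fix $K$ and an integer $m>K/\eta$.

Let $y$ have length $n$ and Viterbi path $u$. Form $y'$ by placing $m$ letters from $\mathcal A_{u_1}$ before $y$ and $m$ letters from $\mathcal A_{u_n}$ after it. Let $u'$ extend $u$ by the constants $u_1$ and $u_n$. For any path $v$,
$$\pi_{v_1}p_{v_1v_2}\cdots p_{v_mv_{m+1}}=\tilde p_{v_2v_1}\cdots\tilde p_{v_{m+1}v_m}\,\pi_{v_{m+1}} .$$
Let $T$ be the set of the $2m$ added positions, and let $v^\circ$ be the middle part of $v$. The inequalities in (a) give
$$W(v;y')\le W(v^\circ;y)+\sum_{t\in T}a_{v_t}(y'_t),$$
with equality for $v=u'$. Therefore
$$W(u';y')-W(v;y')\ge\Delta(v^\circ;y)+\eta\,\#\{t\in T:v_t\ne u'_t\}.$$
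So $u'$ is a maximizer, and every maximizer agrees with $u'$ on $T$ and is a MAP path of $y$ in the middle. Hence $u'$ is the Viterbi path of $y'$.

A geodesic with deficit at most $K$ must meet $u'$ in both flanks. By (2), it is within distance $2m$ of $u'$. Thus $y'$ is $K$-stable once $n\ge2mK$. Conditioning on the hidden chain and the middle $n$ letters, and using stationarity, we obtain
$$Z_{n+2m,K}(g)\ge\big(c_1e^{-\|g\|}\big)^{2m}Z_n(g).\qquad ■$$

**Lemma 10.** *Assumption 5(b) implies Condition S.*

*Proof:* Fix $K$ and $g$. For $\eta>0$ let
$$\mathcal I_k(y)=\{y':\ \ell_k(y')-\ell_i(y')\ge\ell_k(y)-\ell_i(y)+\eta\text{ for all }i\ne k\}.$$
Call $y$ *good* if $P_j(\mathcal I_k(y))\ge\eta$ for all $j,k$. By (b), the set of good letters increases to a set of full measure as $\eta\downarrow0$. Choose $\eta$ such that
$$\max_jP_j(\text{not good})\le\varepsilon:=\tfrac12e^{-2K(2\|g\|+1)} .$$
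Fix an integer $m>K/\eta$, and put $q=\lfloor n/(2K)\rfloor$.

Let $F$ be the event that there are fewer than $m$ good letters among the first $q$, or among the last $q$, letters of $Y_{1:n}$. Then
$$P(F)\le2^{q+1}\varepsilon^{q-m}=O\big(e^{-(2\|g\|+1)n}\big).$$
By (3), $F$ contributes at most half of $Z_n(g)$ for large $n$. Hence there are a deterministic set $T$, with $m$ positions among the first $q$ and $m$ among the last $q$, and states $(k_t)_{t\in T}$, such that the event
$$A=\{Y_t\text{ is good and }U^{(n)}_t=k_t\text{ for all }t\in T\}$$
satisfies $E[e^{n\langle g,L_n\rangle};A]\ge\frac12(nd)^{-2m}Z_n(g)$.

On $A$, form $Y'$ by replacing each $Y_t$, $t\in T$, with a conditionally independent sample from $P_{X_t}(\,\cdot\mid\mathcal I_{k_t}(Y_t))$. Each of these laws is at most $\eta^{-1}P_{X_t}$. Consequently,
$$P\big(A,\ (X,Y')\in\cdot\,\big)\le\eta^{-2m}P\big((X,Y)\in\cdot\,\big).$$
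On $A$, with $u=U^{(n)}$, every path $v$ satisfies
$$W(u;Y')-W(v;Y')\ge\Delta(v;Y)+\eta\,\#\{t\in T:v_t\ne u_t\}.$$
The set of maximizers can only shrink and still contains $u$, so $u$ is the Viterbi path of $Y'$. A geodesic of $Y'$ with deficit at most $K$ meets $u$ among the first $q$ and among the last $q$ positions. By (2), it is within distance $2q\le n/K$ of $u$. Thus $Y'$ is $K$-stable, and
$$Z_{n,K}(g)\ge\tfrac12\big(\eta/(nd)\big)^{2m}Z_n(g).\qquad ■$$

For the rest of this section the emission laws are smooth. Let $V$ be the linear space parallel to the affine subspace in Definition 4. All our quantities depend on a letter only through $\ell$. We may therefore replace $Y_t$ by $\ell(Y_t)$ and assume that $\mathcal Y$ is a Euclidean space.

It may now be impossible to change a letter in favor of a given state against all the others, as the middle one of three Gaussians shows. We compensate by also tilting the transition matrix, in a direction $c$ that does not depend on the state to be favored.

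**Lemma 11.** *(i) For $m\ge n_0$ independent letters with laws among $P_1,\dots,P_d$, the sum of their $\ell$-values has a density on a translate of $V$.*

*(ii) Almost surely, distinct admissible paths have distinct weights.*

*(iii) There are $c\in\mathbb R^d$ and $z^1,\dots,z^d\in V$, depending only on the emission laws, such that*
$$z^k_k+c_k\ge z^k_i+c_i+1\qquad\text{for all }i\ne k.\tag{5}$$
*Under Assumption 5(c) one can take $c=0$.*

*Proof:* Fixing all but one summand in Definition 4 shows that $\ell(Y_1)$ lies almost surely in a translate of $V$. Each $P_j$ is equivalent to the law of $Y_1$, and further convolution preserves absolute continuity. This proves (i).

For $i\ne j$, the function $\ell_i-\ell_j$ is not a.e. constant, since $P_i\ne P_j$. So the functional $z\mapsto z_i-z_j$ does not vanish on $V$. An atom of $(\ell_i-\ell_j)(Y_1)$ would then make the sum in Definition 4 charge a hyperplane of its affine subspace, which is impossible. Conditioning on all letters except one at which two paths differ gives (ii).

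Let $\psi_i$ be the orthogonal projection of the $i$-th unit vector onto $V$, so that $z_i=\langle z,\psi_i\rangle$ for $z\in V$. By the previous paragraph, the $\psi_i$ are distinct. For $z^k=\psi_k$ and $c_i=-\frac12|\psi_i|_2^2$ we have
$$(z^k_k+c_k)-(z^k_i+c_i)=\tfrac12|\psi_k-\psi_i|_2^2>0 .$$
A common rescaling gives (5).

Finally, if $\psi_k=\sum_{i\ne k}\lambda_i\psi_i$ is a convex combination, then $\ell_k-\sum_{i\neq k}\lambda_i\ell_i$ is a.e. constant. Assumption 5(c) excludes this. In that case each $\psi_k$ is strictly separated from the other $\psi_i$ by some $z^k\in V$, and (5) holds with $c=0$. ■

For $s\in\mathbb R$, let $\lambda$ and $\chi$ be the Perron eigenvalue and right eigenvector of the matrix $(p_{ij}e^{sc_j})$. Define
$$\Phi_s(p)_{ij}=\frac{p_{ij}e^{sc_j}\chi_j}{\lambda\chi_i}.$$
This is the only stochastic matrix of this form with positive $\lambda$ and $\chi$, so $\Phi_0$ is the identity and $\Phi_s\circ\Phi_{s'}=\Phi_{s+s'}$. Since the Perron eigenvalue is simple, $\Phi_s(p)$ is smooth in $(s,p)$. Hence each $\Phi_s$ is a diffeomorphism of $\mathcal P_{\mathcal E}$.

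We call the model with matrix $\Phi_s(p)$ and the same emission laws the *$s$-model*. Its weight differs from
$$W_s(v;y):=W(v;y)+s\sum_tc_{v_t}$$
only by $-(n-1)\log\lambda$ and a fixed function of $(v_1,v_n)$. So its geodesics are those defined by $W_s$. Moreover, a path with deficit at most $K$ in the $s$-model satisfies
$$W_s(v;y)\ge\max_wW_s(w;y)-K',\tag{6}$$
where $K'$ does not depend on $n$ or $y$.

Fix $N>r$. For $y\in\mathcal Y^N$, let $\Gamma_s(y)$ be the family of its $d^2$ geodesics in the $s$-model, indexed by their endpoint pairs. Given such a family $\Gamma$, call $t$ and $t'$ equivalent if $v_t=v_{t'}$ for all $v\in\Gamma$. Call a class *large* if it has at least $n_0$ elements, and let $T(\Gamma)$ be the union of the large classes. There are at most $d^{d^2}$ classes, so
$$N-|T(\Gamma)|\le n_0d^{d^2}.\tag{7}$$

**Lemma 12.** *Let $x\in\mathcal D^N$, $P_x=\bigotimes_tP_{x_t}$ and $a\in\mathcal D^2$. For each $s>0$ there are random words $Y,Y'$ of length $N$ and an event $G$ such that:*

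*(i) $Y$ has law $P_x$, the law of $Y'$ is at most $2P_x$, and $Y'=Y$ outside $G$.*

*(ii) On $G$ we have $\Gamma_s(Y')=\Gamma_0(Y)=:\Gamma$. If $u$ is the member of $\Gamma$ with endpoints $a$, then for every $v\in\Gamma$,*
$$\sum_{t=1}^N\big(\ell_{v_t}(Y'_t)-\ell_{v_t}(Y_t)\big)=s\sum_{t\in T(\Gamma)}z^{u_t}_{v_t}.\tag{8}$$

*(iii) $P(G)\to1$ as $s\downarrow0$.*

*Proof:* Let $Y$ have law $P_x$, and put
$$\Psi_s(y)=\Big(\Gamma_s(y),\ \big(\textstyle\sum_t\ell_{v_t}(y_t)\big)_{v\in\Gamma_s(y)}\Big).$$
Let $\Theta_s(y)$ be obtained from $\Psi_0(y)$ by adding the right side of (8), with $\Gamma=\Gamma_0(y)$, to the coordinate indexed by $v$. We claim that the laws of $\Psi_s(Y)$ and $\Theta_s(Y)$ both converge in total variation to the law of $\Psi_0(Y)$ as $s\downarrow0$.

By Lemma 11(ii), almost surely $\Psi_s(Y)=\Psi_0(Y)$ for all small $s$. This proves the first claim.

For the second, fix one of the finitely many values $\Gamma$. Let $\zeta$ consist of the sums $\sum_{t\in J}\ell(Y_t)$ over the large classes $J$, together with the vectors $\ell(Y_t)$ for $t\notin T(\Gamma)$. Every $v\in\Gamma$ is constant on each class. So on $\{\Gamma_0(Y)=\Gamma\}$, the second component of $\Psi_0(Y)$ is a fixed linear function of $\zeta$. The second component of $\Theta_s(Y)$ is the same function, evaluated after translating the sum over each large class $J$ by $s\sum_{t\in J}z^{u_t}\in V$.

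By independence and Lemma 11(i), the finite measure $P(\Gamma_0(Y)=\Gamma,\ \zeta\in\cdot\,)$ has an integrable density. The reference measure is the product of Lebesgue measures on translates of $V$ and the law of the remaining vectors. Translation in the Lebesgue coordinates is continuous in $L^1$. Summing over $\Gamma$ proves the second claim.

By maximal coupling and disintegration, there are $Y$ and $\widetilde Y$, each with law $P_x$, such that $G=\{\Theta_s(Y)=\Psi_s(\widetilde Y)\}$ has probability tending to one. Set $Y'=\widetilde Y$ on $G$ and $Y'=Y$ otherwise. ■

**Proposition 13.** *For smooth emission laws and all $p$, $K$ and $g$,*
$$\liminf_{s\downarrow0}\Lambda_K(g;\Phi_s(p))\ge\Lambda(g;p).$$

*Proof:* Put $C=1+2\|c\|$. Fix $\delta>0$ with $6C\delta\le1/K$, and then $N>r$ with $n_0d^{d^2}\le\delta N$. Let $\varepsilon(s)$ be the maximum of $1-P(G)$ in Lemma 12 over all $x$ and $a$. Fix any $s>0$ so small that
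$$2\varepsilon(s)^\delta\le d^{-2}e^{-(2\|g\|+1)N}.\tag{9}$$

Divide $\{1,\dots,n\}$ into $M=\lfloor n/N\rfloor$ blocks of length $N$ and a remainder. There are deterministic pairs $a_1,\dots,a_M$ such that the event
$$A=\{U^{(n)}\text{ has endpoints }a_j\text{ on block }j\text{ for every }j\}$$
satisfies $E[e^{n\langle g,L_n\rangle};A]\ge d^{-2M}Z_n(g)$.

Given $X$, generate $(Y,Y')$ independently on the blocks by Lemma 12, using $a_j$ on block $j$. On the remainder, generate $Y$ as usual and set $Y'=Y$. Then $(X,Y)$ has its original law. Call a block *successful* if its event $G$ occurs, and let $F$ be the event that more than $\delta M$ blocks are unsuccessful. We have $P(F)\le2^M\varepsilon(s)^{\delta M}$. By (3) and (9), for large $n$,
$$E\big[e^{n\langle g,L_n\rangle};A\setminus F\big]\ge\tfrac12d^{-2M}Z_n(g).\tag{10}$$

We now work on $A\setminus F$ and write $u=U^{(n)}$. Let $T^*$ be the union of the sets $T(\Gamma)$ over the successful blocks. By (7), $n-|T^*|\le2\delta n+N$.

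Let $v$ be a geodesic of $Y'$ in the $s$-model with deficit at most $K$. On a successful block $j$, the restrictions of $u$ and $v$ both belong to the family $\Gamma$ of that block, and the restriction of $u$ has endpoints $a_j$. Elsewhere $Y'=Y$. Using first (6) and the optimality of $u$ for $Y$, then (8), and then (5), we get
$$\begin{aligned}
K'&\ge\big[W_s(u;Y')-W_s(v;Y')\big]-\big[W(u;Y)-W(v;Y)\big]\\
&=s\sum_{t\in T^*}\big(z^{u_t}_{u_t}-z^{u_t}_{v_t}\big)+s\sum_{t=1}^n(c_{u_t}-c_{v_t})\\
&\ge s\,\#\{t\in T^*:v_t\ne u_t\}-2s\|c\|\,(n-|T^*|).
\end{aligned}$$
Hence, for large $n$,
$$\operatorname{dist}(u,v)\le K'/s+C(2\delta n+N)\le3C\delta n .$$
This applies in particular to the Viterbi path $u'$ of $Y'$ in the $s$-model. Thus $\operatorname{dist}(u',v)\le6C\delta n\le n/K$, and $Y'$ is $K$-stable in the $s$-model. Also, the confusion matrices of $(X,u)$ and $(X,u')$ differ by at most $6C\delta$ in $|\cdot|_1$.

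The matrices $p$ and $\Phi_s(p)$ have the same zeros, and $\Phi_s(p)\to p$ as $s\to0$. So the law of $X_{1:n}$ is at most $e^{n\omega(s)}$ times its law in the $s$-model, where $\omega(s)\to0$. By Lemma 12(i), the law of $(X,Y')$ is then at most $2^Me^{n\omega(s)}$ times the law of the $s$-model. Together with (10), this gives
$$Z_{n,K}(g;\Phi_s(p))\ge\tfrac12(2d^2)^{-M}e^{-n\omega(s)-6C\delta\|g\|n}\,Z_n(g;p).$$
Take logarithms and divide by $n$. Then let $n\to\infty$, $s\downarrow0$, $N\to\infty$ and $\delta\downarrow0$, in this order. ■

*Proof of Theorem 1:* By Proposition 8, it suffices to verify Condition S. Lemmas 9 and 10 do so in cases (a) and (b). In case (c) we take $c=0$. Then $\Phi_s(p)=p$, and Proposition 13 gives Condition S. ■

*Proof of Theorem 2:* Fix $K$ and a rational $g$, and let
$$\mathcal N=\{p\in\mathcal P_{\mathcal E}:\ \Lambda_K(g;p)<\Lambda(g;p)\}.$$
This is a Borel set, because Viterbi paths and stability are defined by finitely many inequalities between weights.

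Fix $p$ and put $\phi(s)=\Lambda_K(g;\Phi_s(p))$. If $\Phi_s(p)\in\mathcal N$, then Proposition 13, applied at $\Phi_s(p)$, gives $\phi(s)<\liminf_{s'\downarrow s}\phi(s')$. There are then rationals $q_1$ and $q_2>s$ with $\phi(s)<q_1<\phi(s')$ for all $s'\in(s,q_2)$. A given pair $(q_1,q_2)$ has this property for at most one $s$. Hence $\{s:\Phi_s(p)\in\mathcal N\}$ is countable for every $p$.

By Fubini's theorem, $\Phi_s^{-1}(\mathcal N)$ is null for some $s$. Since $\Phi_s$ is a diffeomorphism, $\mathcal N$ is null. Taking the union over $K$ and rational $g$ shows that Condition S holds for almost every $p$, and Proposition 8 applies. ■

## III. PROOF OF THEOREM 3

We build a model in which a MAP path can visit state 1 only in a final run, whose length must be a Fibonacci number.

Let $\theta=(\sqrt5-1)/2$, let $\{\cdot\}$ denote the fractional part, and put
$$\mathcal R=\big\{m\ge1:\ \{m\theta\}<\{t\theta\}\text{ for all }1\le t<m\big\}.$$
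It is classical that $\mathcal R=\{1,2,5,13,\dots\}$ consists of the Fibonacci numbers $F_{2k-1}$. We recall the argument.

The vectors $(q,a)=(F_{2k-1},F_{2k-2})$ and $(q',a')=(F_{2k+1},F_{2k})$ form a basis of $\mathbb Z^2$. They satisfy $q\theta-a=\theta^{2k-1}$ and $q'\theta-a'=\theta^{2k+1}$. For $q<t<q'$, write $(t,\lfloor t\theta\rfloor)=A(q,a)+B(q',a')$, so that $\{t\theta\}=A\theta^{2k-1}+B\theta^{2k+1}$. If $A\le0$, then $1\le B\le|A|$, which makes $\{t\theta\}$ negative. So $A\ge1$. Then $B\le0$ and $A-1>|B|$, whence $\{t\theta\}>\{q\theta\}>\{q'\theta\}$.

In particular, $\mathcal R$ is infinite, and each of its elements is at least twice the preceding one.

Let $\mathcal D=\{1,\dots,8\}$. The alphabet consists of the two *steps* $\theta,\ \theta-1$ and the seven *labels* $2,\dots,8$. Let $\beta\in(0,1/10)$ be small. For a step $y$, put
$$(b_1(y),\dots,b_8(y))=(1,\ 2^y,\ 2^{-y},\ 1,\ 1,\ 2^y,\ \beta,\ \beta).$$
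For a label $k$, put $b_k(k)=1$, $b_1(k)=\beta^2$, and $b_j(k)=\beta$ for all other $j$. Let $\sigma_j=\sum_yb_j(y)$ and $f_j=b_j/\sigma_j$. Then $1\le\sigma_j\le4$ and $\sigma_1\le\sigma_4=\sigma_5$.

Write $p_{ij}=w_{ij}\sigma_j$. With $\varepsilon=1/100$, set
$$w_{11}=\dots=w_{66}=w_{24}=w_{34}=w_{74}=\varepsilon,\qquad w_{56}=\tfrac43\varepsilon,$$
$$(w_{81},\dots,w_{85})=\kappa\,\big(1,\tfrac12,1,\tfrac34,\tfrac34\big),$$
where $\kappa\ge1/16$ makes row 8 of $p$ sum to one. In each of the other rows, the entries defined so far sum to less than $1/10$. The remaining mass is placed as follows:

- in row 1, it is split equally between columns 7 and 8;
- in row 4, it goes to column 8;
- in rows 2, 3, 5, 6 and 7, it goes to column 7.

All other entries are zero. The matrix $p$ is irreducible and aperiodic. Its positive entries are at least $\varepsilon$, so $\min_j\pi_j$ is bounded below uniformly in $\beta$. The joint probability of a path $v$ and a word $y$ is
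$$\frac{\pi_{v_1}}{\sigma_{v_1}}\prod_{t\ge2}w_{v_{t-1}v_t}\prod_{t\ge1}b_{v_t}(y_t).\tag{11}$$

Stationarity gives $\pi_1/\sigma_1=\kappa\pi_8/(1-\varepsilon\sigma_1)$ and $\pi_5/\sigma_5=\frac34\kappa\pi_8/(1-\varepsilon\sigma_5)$. An excursion from state 8 that starts with 4 or 5 must visit 4 before it returns. So $\pi_4\ge\pi_8(p_{84}+p_{85})=\frac32\kappa\pi_8\sigma_4$. Therefore
$$\frac{\pi_4}{\sigma_4}>\frac{\pi_1}{\sigma_1},\qquad \frac{\pi_5}{\sigma_5}\ge\frac34\,\frac{\pi_1}{\sigma_1}.\tag{12}$$

**Lemma 14.** *If $\beta<\varepsilon/4$, then Condition LK holds.*

*Proof:* For $k\ge2$, use the label $k$. We have $H_kf_k(k)\ge\varepsilon/4$, while $H_jf_j(k)\le\beta$ for $j\ne k$.

For $k=1$, use the step $\theta$. For $j=1,\dots,6$, the numbers $H_jf_j(\theta)=b_j(\theta)\max_iw_{ij}$ are
$$\kappa,\quad 2^{\theta-1}\kappa,\quad 2^{-\theta}\kappa,\quad \tfrac34\kappa,\quad \tfrac34\kappa,\quad \tfrac43\,2^\theta\varepsilon .$$
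For $j=7,8$ they are at most $\beta$. The first number is strictly the largest. ■

**Lemma 15.** *For sufficiently small $\beta$, the following hold.*

*(i) If a MAP path of length $n$ visits state 1 exactly $m\ge1$ times, then $m<n$ and $m\in\mathcal R$.*

*(ii) For each $m\in\mathcal R$, some word of length $m+1$ has $(8,1,\dots,1)$ as its only MAP path.*

*Proof:* (i) Consider a maximal run of 1's in a MAP path. If it is followed by state 8, replace it by a run of 4's. If it is followed by state 7, replace it by a run of 5's. In (11), the entry factor is multiplied by at least $3/4$; for a run starting at time 1 this uses (12). The inner transition factors are unchanged, and no emission factor decreases. The exit factor is multiplied by more than $9/5$. Since $\frac34\cdot\frac95>1$, this contradicts optimality.

Hence there is just one run of 1's, and it ends at time $n$. By (12), the constant path 4 beats the constant path 1. So $m<n$, and the run is preceded by state 8. If a label were observed during the run, replacing the run by 4's would multiply (11) by at least $3/(4\beta)>1$. So the $m$ letters observed during the run are steps. Their partial sums satisfy $S_t\equiv t\theta\pmod1$.

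Now consider three replacements of the run.

| First $t$ states | Last $m-t$ states | Range of $t$ | Factor by which (11) changes |
|---|---|---|---|
| 2 | 4 | $1\le t\le m$ | $2^{S_t-1}$ |
| 3 | 4 | $1\le t\le m$ | $2^{-S_t}$ |
| 5 | 6 | $1\le t<m$ | $2^{S_m-S_t}$ |

None of these factors exceeds 1. The first two rows give $0\le S_t\le1$, so $S_t=\{t\theta\}$. Since $\theta$ is irrational, the third row then gives $m\in\mathcal R$.

(ii) Take the label 8 followed by the steps $\{t\theta\}-\{(t-1)\theta\}$, $1\le t\le m$. For the path $(8,1,\dots,1)$, the value of (11) is at least $c_2\varepsilon^m$, where $c_2>0$ does not depend on $m$ or $\beta$.

Consider first the other admissible paths that start at 8 and afterwards avoid $\{7,8\}$. They are those in the table and the two that stay in 4 or in 5. Since $S_t=\{t\theta\}$ and $m\in\mathcal R$, all of them are strictly worse.

Every remaining admissible path has $j\ge1$ emission factors that are at most $\beta$. These come from a first state other than 8 and from later visits to $\{7,8\}$. After time 1, the path has at most $j+1$ maximal stretches inside $\{1,\dots,6\}$, of total length at least $m-j$.

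Such a stretch changes state at most once. It visits at most one of the states $2,3,6$, and does so during a single interval. Every sum of consecutive steps of our word lies in $(-1,1)$. So the emission and inner transition factors of a stretch of length $l$ have product at most $2\cdot\frac43\,\varepsilon^{l-1}$. All other factors in (11) are at most 1. The value of (11) is therefore at most
$$\beta^j(3/\varepsilon)^{j+1}\varepsilon^{m-j}=(3/\varepsilon)\,(3\beta/\varepsilon^2)^j\,\varepsilon^m .$$
If $\beta$ is small enough, this is less than $c_2\varepsilon^m$ for all $j\ge1$ and all $m$. ■

We can now finish the proof of Theorem 3. Fix $\beta$ so that Lemmas 14 and 15 apply, and let $\xi$ and $x$ be as in the theorem.

If $n\in\mathcal R$, then by Lemma 15(i) every MAP path of length $n$ visits state 1 at most $n/2$ times. Hence $\widehat S_n\le5n/8$, and the lower limit in the theorem is $-\infty$.

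If $n-1\in\mathcal R$, the word in Lemma 15(ii) has probability at least $(\beta^2/4)^n$, and on it $\widehat S_n\ge7n/8-1$. Hence the upper limit is at least $\log(\beta^2/4)$.

Finally, suppose that $\widehat S_n/n$ satisfied an LDP. The lower bound, along $n\in\mathcal R$, would force the rate function to be infinite on $(5/8,\infty)$. The upper bound for the closed set $[x,\infty)$ would then contradict the finite upper limit. ■
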